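# A Sharp Finite-Time Limit for Calibrating Markov Kinetic Models from Binary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell adhesion studies estimate kinetic rates by comparing binary outcomes, recorded after a chosen contact time, with a Markov jump simulator. We determine, up to absolute constants, how much information one such outcome can carry. Suppose the chain has $m$ states, time-homogeneous rates and a fixed initial law, and that a log rate constant governs transitions out of at most $k$ states. Over all such chains and all times, the largest Fisher information is of order $k^2m$. Under detailed balance it is at most $152k^2$ at every time, which is the order known at steady state. A kinetic proofreading cycle attains the extra factor $m$. The upper bound follows from a sharp perturbation inequality for the matrix exponential that involves neither the time nor the magnitudes of the rates. We deduce a lower bound on calibration error that covers adaptive designs. For finite-state mass-action simulators with finitely many constant-rate phases, we also obtain an emulator whose values and gradients converge at the parametric rate up to logarithms, uniformly over all time scales.

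## 1 Introduction

Many parameters of scientific interest cannot be measured directly. They are inferred by calibration, that is, by tuning a computer model until it agrees with a physical experiment (Kennedy and O'Hagan, 2001; Tuo and Wu, 2015). Sung et al. (2020) developed calibration for binary responses in order to learn the kinetic rates of T cell receptors. Their data record only whether two cells adhere at the end of a timed contact. Their simulator is a Markov jump model of kinetic proofreading, whose rates may differ by several orders of magnitude.

That study leaves two basic questions open. First, how much can a binary outcome reveal about a hidden rate, if the contact time and even the molecular mechanism are as favorable as possible? This is also the question of how sharply a receptor can discriminate between ligands in finite time. Second, how accurately can such a simulator be emulated? The theory of Sung et al. assumes that $N$ binary runs give the adhesion probability and its gradient with uniform error $o_p(N^{-1/2})$. This is more accurate than averaging all $N$ runs at one input. Both questions depend on how quickly a transition probability can vary with the logarithms of the rates.

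At steady state the answer is known. O'Cinneide (1993) bounded the relative perturbation of a stationary law in terms of the number of states. Owen and Horowitz (2023) proved the *support bound*: if $e^\theta$ multiplies some rates out of $k$ states, then every stationary probability satisfies $|\partial_\theta p|\le kp(1-p)$. Fancher and Horowitz (2026) refine this bound, and Liang and Bao (2026) give rate-free bounds for mean first-passage times. These quantities are rational functions of the rates, whereas a transition probability at a fixed time is not.

The finite-time bounds known to us depend on the dynamics. They involve the number of jumps or the dissipation (Arampatzis et al., 2015; Van Vu et al., 2026), the size of the generator (Xue and Ye, 2008), or the speed of convergence to stationarity (Mitrophanov, 2003). They can diverge as time scales separate, even for a fixed number of states.

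We settle the finite-time problem up to absolute constants. For time-homogeneous chains with $m$ states, a fixed initial law, and a log rate constant acting on at most $k$ states, the results are as follows.

| Setting | Largest Fisher information in one observation |
|---|---|
| Steady state, any irreducible chain | order $k^2$ (known) |
| Any time, detailed balance | order $k^2$ (Theorem 3.2) |
| Any time, any chain | order $k^2m$ (Theorem 3.2) |

Thus the support bound fails at finite times, and the largest slope $|\partial_\theta p|$ is larger by a factor of order exactly $\sqrt m$. This gain requires both a transient readout and a violation of detailed balance. When all rates may change, the worst-case sensitivity has order $m^{3/2}$.

Section 2 describes the assay and the class of simulators. Section 3 states the main theorems, and Section 4 constructs the extremal example. Section 5 gives the consequences for calibration and emulation, and Section 6 concludes. The remaining proofs are in the Appendices.

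## 2 Kinetic Models for Adhesion Frequency Assays

### 2.1 Physical Experiment

In an adhesion frequency assay (Chesla et al., 1998), two cells are held together for a chosen time and then pulled apart, and the presence of a bond is recorded. A waiting period follows before the next contact. We call each contact or waiting period a *phase*. The molecular state may carry over between phases, so successive outcomes need not be independent.

### 2.2 Computer Simulation

Within a phase the molecular state $X_t$ is a Markov chain on $m\ge2$ states, which can be simulated by the method of Gillespie (1976). Its generator $Q=(q_{jl})$ has nonnegative off-diagonal entries and zero row sums. It satisfies *detailed balance* if $\pi_jq_{jl}=\pi_lq_{lj}$ for some positive vector $\pi$.

A continuously differentiable family $Q_\theta$ has *support size at most $k$*, where $1\le k\le m$, if at most $k$ rows depend on the scalar $\theta$ and
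$$|\partial_\theta q_{jl}|\le q_{jl}\qquad(j\ne l).$$
The inequality holds when $e^\theta$ is a rate constant multiplying some of the transitions.

Let the initial law $\mu$ be free of $\theta$, and put $P(\theta)=\mu e^{tQ_\theta}$. The binary response is $f(X_t)$ for some $f\in\{0,1\}^m$, and its mean is $p(\theta)=P(\theta)f$. The Fisher informations of the response and of the full state are
$$I_{\rm bin}=\frac{p'(\theta)^2}{p(\theta)\{1-p(\theta)\}},\qquad I=\sum_j\frac{P_j'(\theta)^2}{P_j(\theta)},$$
with $0/0=0$. They satisfy $4p'(\theta)^2\le I_{\rm bin}\le I$.

For matrices we use the norm $\|M\|=\max_j\sum_l|M_{jl}|$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 A New Sensitivity Bound

The main result allows complex perturbations of the rates. It therefore controls derivatives of all orders.

**Theorem 3.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $Q$ be a generator on $m$ states. Let $\tilde Q$ be a complex matrix with zero row sums such that $|\tilde q_{jl}-q_{jl}|\le\epsilon_jq_{jl}$ for all $j\ne l$, where $\epsilon_j\ge0$. If $\Delta=\sqrt m\sum_j\epsilon_j\le c_0$, then*
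$$\sup_{t\ge0}\big\|e^{t\tilde Q}-e^{tQ}\big\|\le 8\Delta/c_0 .$$

No irreducibility, spectral gap or bound on the rates is assumed. If $\tilde Q$ is itself a generator, the restriction $\Delta\le c_0$ can be dropped, because the left side is at most 2.

The proof, in Appendices A and B, has three steps. A geometric argument compares the resolvent at complex and real points. An analysis of excursions then shows that changing one row has an effect of order $\sqrt m$ on the characteristic polynomial. Finally, since determinants are affine in each row, a complex perturbation of many rows can be expanded in real ones.

**Theorem 3.2.** *Let $m\ge2$ and $1\le k\le m$. Consider families on $m$ states with support size at most $k$ and an initial law free of $\theta$.*

*(i) For every such family and every time, $I\le Ck^2m$.*

*(ii) For some such family, time, binary response and value of $\theta$, $I_{\rm bin}\ge ck^2m$.*

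*(iii) At any $\theta$ for which $Q_\theta$ satisfies detailed balance, $I\le152k^2$ for every time and every initial law.*

Parts (i) and (iii) are proved in Appendix C. In (iii) the perturbation need not preserve detailed balance. Part (ii) follows from the next example. The same example shows that the factor $\sqrt m$ in Theorem 3.1 cannot be improved, whatever the number of perturbed rows.

## 4 Example with One Calibration Parameter

In the simulator of Sung et al. (2020), receptors bind, pass a proofreading step, become upregulated, and later return to rest. The extremal model is a cycle of this kind, with many proofreading steps as in McKeithan (1995) and many recovery steps.

A sequence of equal exponential steps is a precise timer (Aldous and Shepp, 1987), and a ring of $m$ such steps keeps its phase for order $m$ turns (Barato and Seifert, 2017). Here each turn contributes information of order $k^2$, which is stored in the position on the ring.

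**Proposition 4.1.** *For all $m\ge2$ and $1\le k\le m$ there is an $m$-state family, in which $e^\theta$ multiplies some rates out of at most $k$ states, with the following property. For a suitable initial state, time and binary response, $|p'(\theta)|\ge ck\sqrt m$ throughout an interval $\Theta_0$ of length $c/(k\sqrt m)$.*

*Proof.* For such families, Theorem 3.1 and Cauchy's estimate give $|p''|\le Ck^2m$ everywhere. It is therefore enough to find one point where $|p'|\ge ck\sqrt m$.

Unused states can be left isolated. For bounded $m$, a single transition of rate $e^\theta$ observed at time 1 suffices. For large $m$, replace $k$ by $\min(k,\lfloor m/2\rfloor)$, and let $a$ be the largest even integer not exceeding $m-1-k$. We may assume $a\ge m/3$ and $J:=\lfloor a/1000\rfloor\ge\sqrt a$.

Take a resting state $0$, bound states $b_1,\dots,b_k$ and recovery states $r_1,\dots,r_a$. With $b_{k+1}=r_1$ and $r_{a+1}=0$, the rates are
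$$0\to b_1:\ 2^k\sqrt a,\qquad b_l\to b_{l+1}:\ M,\qquad b_l\to0:\ Me^\theta,\qquad r_l\to r_{l+1}:\ a .$$
The chain starts at $0$, and the response is 1 on $\{r_{a/2+1},\dots,r_a\}$.

A binding event reaches $r_1$ with probability $(1+e^\theta)^{-k}$. As $M\to\infty$ the time spent in bound states vanishes. The passage time from $0$ to $r_1$ then converges in law to an exponential variable with mean
$$\tau(\theta)=a^{-1/2}\Big(\frac{1+e^\theta}{2}\Big)^k\ge a^{-1/2}\Big(1+\frac{k\theta}{2}\Big).$$
Define $\theta_1>0$ by $J\tau(\theta_1)=J\tau(0)+1/2$. Then $\theta_1\le\sqrt a/(Jk)$ and $\tau(\theta_1)\le1.5a^{-1/2}$.

Let $T_0,T_1,T_2$ be the times at which the $J$th recovery begins, enters $r_{a/2+1}$, and ends. For $\theta\in\{0,\theta_1\}$, the limiting law of $T_l$ has mean $J\tau(\theta)+J-1+l/2$ and variance at most $J\{\tau(\theta)^2+1/a\}\le1/300$. By Chebyshev's inequality, for $M$ large each $T_l$ is strictly within $1/4$ of this mean with probability at least $0.9$.

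Set $t=J\tau(0)+J-1/4$. At $\theta=0$ we have $T_1<t<T_2$ with probability at least $0.8$. At $\theta_1$ we have $T_0<t<T_1$ with probability at least $0.8$. Hence $p(0)-p(\theta_1)\ge0.6$, and the mean value theorem gives a point with $|p'|\ge0.6Jk/\sqrt a\ge ck\sqrt m$. ∎

## 5 Consequences for Cell Adhesion Experiments

Consider first an experiment with $n$ phases and a correctly specified model. Before each phase, the experimenter may use all earlier data to choose its duration, its readout and its family of generators. The state is either carried over or redrawn from a law free of $\theta$. Observations are made only at the ends of phases.

**Theorem 5.1.** *Suppose that every available family has $m$ states and support size at most $k$ on an interval $\Theta$. Let $\bar I=Ck^2m$ be the bound in Theorem 3.2(i). If all the generators satisfy detailed balance, one may instead take $\bar I=152k^2$.*

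*(i) Let $\theta_0,\theta_1\in\Theta$ be at distance $\delta\le(n\bar I)^{-1/2}$. For every adaptive design and every estimator,*
$$\max_{l=0,1}\ \Pr{}_{\theta_l}\big(|\hat\theta-\theta_l|\ge\delta/2\big)\ge1/4 .$$

*(ii) In the model of Proposition 4.1, $n$ independent contacts of one fixed duration give an estimator with root mean squared error at most $C/(k\sqrt{mn})$, uniformly on $\Theta_0$.*

The best relative precision for a rate constant therefore has order $1/(k\sqrt{mn})$. No choice of contact and waiting times, and no memory between contacts, can improve on this order.

We next turn to the computer experiment. Let $\mathbf x$ be the vector of log durations, and let $\theta$ now be the vector of log rate constants. A simulator with $L$ phases has adhesion probability
$$p(\mathbf x,\theta)=\mu\,e^{t_1Q_1(\theta)}\cdots e^{t_LQ_L(\theta)}f. \tag{1}$$
Each $t_l$ is either a constant or the exponential of a coordinate of $\mathbf x$. Each transition rate has the mass-action form $b_0+\sum_rb_re^{\theta_r}$ with nonnegative coefficients. The inputs range over a closed rectangle $\Omega\times\Theta\subset\mathbb R^D$. The norm $\|\cdot\|_{C^1}$ is the largest supremum norm of a function and its first partial derivatives.

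**Theorem 5.2.** *There is a constant $K$, depending only on $D$ and the side lengths of $\Omega\times\Theta$, for which the following hold.*

*(i) For each $N\ge3$ there are a nonadaptive design with at most $N$ binary runs and an emulator $\hat p_N$, constructed from $m$, $L$, $N$ and the rectangle alone, such that for every $m$-state simulator (1) the error $e_N=\|\hat p_N-p\|_{C^1}$ satisfies*
$$\mathbb E\,e_N\le K\,(Lm^{3/2}\log N)^{D/2+3}\,N^{-1/2}.$$

*(ii) Let $\hat\eta_n:\Omega\to[0,1]$ be any estimate of the physical adhesion probability. Suppose that $M(\theta)=\|\hat\eta_n-p(\cdot,\theta)\|^2_{L_2(\Omega)}$ satisfies $M(\theta)-M(\tilde\theta_n)\ge\kappa|\theta-\tilde\theta_n|^2$ on $\Theta$, for some $\tilde\theta_n\in\Theta$ and $\kappa>0$. Then every minimizer $\hat\theta_n$ of $\|\hat\eta_n-\hat p_N(\cdot,\theta)\|_{L_2(\Omega)}$ over $\Theta$ satisfies*
$$|\hat\theta_n-\tilde\theta_n|\le K\kappa^{-1}e_N(Lm^{3/2}+e_N).$$

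For one fixed simulator, analyticity alone gives a nearly parametric rate. The content of (i) is that a single design and a single bound serve all simulators of a given size, however stiff.

Now fix $m$, $L$ and $\kappa$, and suppose the growth condition in (ii) holds with probability tending to one. If $N/\{n(\log N)^{D+6}\}\to\infty$, then $\hat\theta_n-\tilde\theta_n=o_p(n^{-1/2})$. Any root-$n$ limit law for $L_2$ calibration with known $p$, including that of Sung et al. (2020), then holds with this emulator. Their Assumptions C1 and C2 on the emulator are not needed.

## 6 Summary and Concluding Remarks

For time-homogeneous chains with $m$ states, the largest information that one timed observation carries about a log rate constant of support size $k$ has order $k^2m$. Under detailed balance the dependence on $m$ disappears. The same perturbation bound limits the precision of physical experiments and controls the cost of emulation.

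The results concern orders of magnitude. The constants have not been optimized, and the advantage of the example in Section 4 is proved only for large $m$. In population models $m$ can be very large. If a contact involves $R$ independent receptor units, however, additivity of information gives the bound $CRk^2m$, with $m$ and $k$ referring to one unit.

Two questions remain open. One is the best constant in Theorem 3.2(i). The other is how the information grows with the thermodynamic force around the cycles of the network, between the cases covered by parts (iii) and (i).

## Appendix A. Resolvent Estimates for Kinetic Models

Write $R_G(z)=(z-G)^{-1}$ and $\chi_G(z)=\det(z-G)$. Throughout Appendices A and B,
$$\lambda=1+\mathrm i\omega,\qquad \rho=1+|\omega|/m,\qquad\omega\in\mathbb R .$$
For a rational function $F$ with no pole on this line, $\|F\|_r$ denotes the $L_r$ norm of $\omega\mapsto F(1+\mathrm i\omega)$. Put
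$$\|F\|_*=\|F\|_\infty+\|F/\rho\|_2+\|F'\|_2 .$$
The product rule gives $\|F_1F_2\|_*\le\|F_1\|_*\|F_2\|_*$.

The first lemma adapts the polygon argument that Dmitriev and Dynkin (1946) used for eigenvalues.

**Lemma A.1.** *Let $G$ be a real matrix of order at most $m$ with nonnegative off-diagonal entries and nonpositive row sums. Then $|R_G(\lambda)|\le BR_G(\rho)$ entrywise, where $B=e^\pi$.*

*Proof.* The case $\omega=0$ is trivial, so by conjugation assume $\omega>0$. Fix an index $o$, and let $g$ and $h$ be the $o$th columns of $R_G(\lambda)$ and $R_G(\rho)$. Both $g_j$ and $h_j$ are Laplace transforms of $(e^{sG})_{jo}\ge0$. Hence $h_j\ge0$, and $g_j=0$ whenever $h_j=0$.

On the indices with $h_j>0$, put $w_j=g_j/h_j$. Subtract $w_j$ times the $j$th equation for $h$ from the $j$th equation for $g$. This gives
$$\omega(\mathrm i-1/m)h_jw_j=\sum_{l\ne j:\,h_l>0}G_{jl}h_l(w_l-w_j)+1_{\{j=o\}}(1-w_j). \tag{2}$$

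Let $H(\alpha)=\max_j\operatorname{Re}(e^{-\mathrm i\alpha}w_j)$ be the support function of the convex hull of the $w_j$. The circle splits into at most $m$ arcs, on each of which one index $j$ attains the maximum. Inside such an arc, $e^{-\mathrm i\alpha}w_j=H+\mathrm iH'$ and $H''=-H$.

Multiply (2) for this index by $e^{-\mathrm i\alpha}$ and take real parts. Where $H>1$ the right side is nonpositive, so
$$H'\ge-H/m. \tag{3}$$

Suppose that $\max H=\max_j|w_j|>e^{2\pi/m}$. Starting from a maximum and applying (3) over one turn shows that $H>1$ everywhere. Then $y=H'/H$ satisfies $y\ge-1/m$, and $y'=-1-y^2\le-1$ on each arc. The integral of $y$ over an arc of length $\ell$ is therefore at least $-\ell/m+\ell^2/2$. There are at most $m$ arcs and their lengths sum to $2\pi$, so
$$0=\int_0^{2\pi}\frac{H'}{H}\ge-\frac{2\pi}m+\frac{2\pi^2}m>0 .$$
This contradiction shows that $|w_j|\le e^{2\pi/m}\le B$. ∎

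Call a real matrix $V$ a *row direction* for $Q$ at state $o$ if it vanishes outside row $o$, has zero row sum, and satisfies $|V_{ol}|\le q_{ol}$ for $l\ne o$. Let $T$ be the hitting time of $o$. Define measures on $(0,\infty]$ by
$$\nu=\sum_{l\ne o}q_{ol}\Pr{}_l(T\in\cdot),\qquad\dot\nu=\sum_{l\ne o}V_{ol}\Pr{}_l(T\in\cdot). \tag{4}$$
They satisfy $|\dot\nu|\le\nu$.

**Lemma A.2.** *There is an absolute constant $C_1\ge1$ such that, for every generator $Q$ on $m$ states and every row direction $V$, the function $\psi=\chi_{Q+V}/\chi_Q-1$ satisfies $\|\psi\|_*\le C_1\sqrt m$.*

*Proof.* Let $G$ be $Q$ with row and column $o$ removed, and let $b=(q_{lo})_{l\ne o}$. For $\operatorname{Re}z>0$, the vector $\varphi(z)=R_G(z)b$ has entries $\mathbb E_le^{-zT}$, with the convention $e^{-z\infty}=0$. Taking Schur complements gives $R_Q(z)_{oo}=1/\Phi(z)$ and $\psi=\Psi/\Phi$, where
$$\Phi(z)=z+\int(1-e^{-zr})\,\nu(dr),\qquad\Psi(z)=\int(1-e^{-zr})\,\dot\nu(dr).$$
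On the positive axis $\Phi$ is positive, increasing and concave. Also $\operatorname{Re}\Phi(\lambda)\ge1$, and Lemma A.1 applied to $Q$ gives
$$\Phi(\rho)\le B|\Phi(\lambda)|. \tag{5}$$

*Step 1: a pointwise bound.* Take $\omega>0$ and write $\xi=e^{-\lambda r}$. The real part of $1-\xi$ is nonnegative, and its imaginary part is nonnegative for $r\le\pi/\omega$. Hence
$$|\Psi(\lambda)|\le\operatorname{Re}\Phi(\lambda)+\operatorname{Im}\Phi(\lambda)+2\int_{r>\pi/\omega}|\operatorname{Im}\xi|\,\nu(dr).$$
Since $|\xi|\le1$, we have $(\operatorname{Im}\xi)^2\le2\operatorname{Re}(1-\xi)$. Moreover,
$$\nu\{r>\pi/\omega\}\le\Phi(\omega)/(1-e^{-\pi})\le2\Phi(m\rho).$$
By the Cauchy–Schwarz inequality, the last integral is at most $2\{\Phi(m\rho)\operatorname{Re}\Phi(\lambda)\}^{1/2}$. Dividing by $|\Phi(\lambda)|$ and squaring gives
$$|\psi(\lambda)|^2\le4+32\,\Phi(m\rho)\operatorname{Re}\frac1{\Phi(\lambda)}. \tag{6}$$
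This holds for all $\omega$ by symmetry and continuity. Concavity gives $\Phi(m\rho)\le m\Phi(\rho)$, so (5) and (6) imply $\|\psi\|_\infty^2\le4+32Bm$.

*Step 2: an integral bound.* The function $1/\Phi$ is the Laplace transform of a bounded function. The Poisson formula therefore gives, for $s>0$,
$$\frac1\pi\int\frac{s}{s^2+\omega^2}\operatorname{Re}\frac1{\Phi(\lambda)}\,d\omega=\frac1{\Phi(1+s)}.$$
The integrand is nonnegative, so $\int_{|\omega|\le s}\operatorname{Re}(1/\Phi)\,d\omega\le2\pi s/\Phi(s)$.

On the set where $2^l\le\rho<2^{l+1}$ we have $|\omega|\le m\rho\le s:=2^{l+1}m$. The integral of $\rho^{-2}\Phi(m\rho)\operatorname{Re}(1/\Phi)$ over this set is thus at most $4^{-l}\cdot2\pi s=4\pi m2^{-l}$. Sum over $l\ge0$, and use (6) together with $\int\rho^{-2}d\omega=2m$. This yields $\|\psi/\rho\|_2^2\le(8+256\pi)m$.

*Step 3: the derivative.* We have $\varphi'(z)=-R_G(z)^2b$. Lemma A.1 and the inequality $ye^{-y}\le1-e^{-y}$ give
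$$|\varphi_l'(\lambda)|\le B^2\,\mathbb E_l[Te^{-\rho T};T<\infty]\le B^2\{1-\varphi_l(\rho)\}/\rho .$$
Thus $|\Phi'(\lambda)|$ and $|\Psi'(\lambda)|$ are both at most $B^2\Phi(\rho)/\rho$. By (5), $|\psi'|\le B^3(1+|\psi|)/\rho$. Step 2 now gives $\|\psi'\|_2\le C\sqrt m$. ∎

The last lemma uses the *steepest increase theorem* (O'Cinneide, 1999; Yao, 2002; see also He et al., 2019). It states that if $g$ is the density of the absorption time of a Markov chain with $m$ transient states, then $g(s)/s^{m-1}$ is nonincreasing on $(0,\infty)$.

**Lemma A.3.** *Let $Q$ be a generator on $m$ states, and let $f$ be a complex vector with $\max_l|f_l|\le1$. Let $\hat p$ be the Laplace transform of $p(s)=(e^{sQ}f)_j$. Then $\|(F\hat p)'\|_1\le3\sqrt\pi\,\|F\|_*$ for every rational $F$ with no pole on the line $\operatorname{Re}z=1$.*

*Proof.* Suppose first that $Q$ is irreducible. Start the chain at $j$ and add absorption at rate $\epsilon$ from state $l$. Apply the steepest increase theorem, divide the density by $\epsilon$, and let $\epsilon\to0$. It follows that $(e^{sQ})_{jl}/s^{m-1}$ is nonincreasing. By continuity this holds for every generator.

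Therefore $sQe^{sQ}\le(m-1)e^{sQ}$ entrywise. The rows on the left sum to zero, so $\|sQe^{sQ}\|\le2(m-1)$. Consequently $|p|\le1$ and $|(sp)'|\le2m$.

The Laplace transforms of $sp$ and $(sp)'$ are $-\hat p'$ and $-\lambda\hat p'$. Plancherel's identity gives
$$\|\hat p\|_2\le\sqrt\pi,\qquad\|\hat p'\|_2\le\sqrt\pi,\qquad\|\lambda\hat p'\|_2\le2m\sqrt\pi .$$
Hence $\|\rho\hat p'\|_2\le3\sqrt\pi$. The claim follows from
$$\|(F\hat p)'\|_1\le\|F'\|_2\|\hat p\|_2+\|F/\rho\|_2\|\rho\hat p'\|_2 .\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Put $A=C_1\sqrt m$ and $c_0=1/(15C_1)$. We first show that $\|e^{t\tilde Q}\|\le7$ whenever $\Delta\le c_0$. The hypotheses are unchanged when both matrices are multiplied by $t>0$, so take $t=1$.

*Step 1: expansion in real generators.* Write $\tilde Q-Q=\sum_j\epsilon_j(U_j+\mathrm iW_j)$, where $U_j$ and $W_j$ are row directions at $j$. Let $\delta_j=A\epsilon_j$, so that $\sum_j\delta_j\le1/15$. Row $j$ of $\tilde Q$ is the affine combination of the $j$th rows of
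$$Q,\qquad Q+U_j/A,\qquad Q+W_j/A$$
with weights $1-\delta_j-\mathrm i\delta_j$, $\delta_j$ and $\mathrm i\delta_j$.

Let $\sigma\in\{0,1,2\}^m$ select one of these three rows for each $j$, and let $Q_\sigma$ be the resulting matrix. It is a real generator because $A\ge1$. Let $c_\sigma$ be the product of the selected weights, and let $|\sigma|$ be the number of nonzero coordinates of $\sigma$. Then $\sum_\sigma c_\sigma=1$ and
$$\sum_\sigma|c_\sigma|2^{|\sigma|}\le\prod_j(1+6\delta_j)\le e^{2/5}<3/2. \tag{7}$$
Determinants and cofactors are affine in each row. Hence
$$\chi_{\tilde Q}=\sum_\sigma c_\sigma\chi_{Q_\sigma},\qquad\operatorname{adj}(z-\tilde Q)=\sum_\sigma c_\sigma\operatorname{adj}(z-Q_\sigma). \tag{8}$$

*Step 2: ratios of determinants.* Pass from $Q$ to $Q_\sigma$ one row at a time. When row $j$ is changed it still has its original entries, so $U_j$ and $W_j$ are row directions for the current generator. Each step therefore multiplies the characteristic polynomial by a factor $1+\psi/A$, and $\|\psi/A\|_*\le1$ by Lemma A.2. Submultiplicativity gives
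$$\|\chi_{Q_\sigma}/\chi_Q-1\|_*\le2^{|\sigma|}-1 .$$
By (7), (8) and $\sum_\sigma|c_\sigma|\ge1$, it follows that
$$\|\chi_{\tilde Q}/\chi_Q-1\|_*\le1/2. \tag{9}$$
The geometric series now gives $\|\chi_Q/\chi_{\tilde Q}-1\|_*\le1$. Consequently $F_\sigma=\chi_{Q_\sigma}/\chi_{\tilde Q}-1$ satisfies
$$1+\|F_\sigma\|_*\le2^{|\sigma|+1}. \tag{10}$$

Inequality (9) also applies to $Q+s(\tilde Q-Q)$ for every $s\in[0,1]$. None of these matrices has an eigenvalue on the line $\operatorname{Re}z=1$. By continuity in $s$, all eigenvalues of $\tilde Q$ lie to the left of that line.

*Step 3: inversion.* Fix $j$ and a complex vector $f$ with $\max_l|f_l|\le1$. Put
$$\tilde p(s)=(e^{s\tilde Q}f)_j,\qquad p_\sigma(s)=(e^{sQ_\sigma}f)_j,\qquad y=\tilde p-\sum_\sigma c_\sigma p_\sigma .$$
By (8), the Laplace transform of $y$ on the line $\operatorname{Re}z=1$ is $\hat y=\sum_\sigma c_\sigma F_\sigma\hat p_\sigma$.

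The function $se^{-s}y(s)1_{\{s\ge0\}}$ is continuous and integrable, with Fourier transform $-\hat y'(1+\mathrm i\omega)$. Hence $|y(1)|\le e\|\hat y'\|_1/(2\pi)$. We have $|p_\sigma|\le1$ and $3e/(2\sqrt\pi)<7/3$. Lemma A.3, (10) and (7) therefore give
$$|\tilde p(1)|\le\sum_\sigma|c_\sigma|\Big(1+\frac73\|F_\sigma\|_*\Big)\le\frac73\sum_\sigma|c_\sigma|2^{|\sigma|+1}\le7 .$$
Thus $\|e^{t\tilde Q}\|\le7$.

Finally, suppose $\Delta>0$. The holomorphic function $z\mapsto e^{t\{Q+z(\tilde Q-Q)\}}-e^{tQ}$ vanishes at zero and has norm at most 8 on the disc $|z|\le c_0/\Delta$. The Schwarz lemma at $z=1$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

**Part (i).** Fix $\theta$ and put $Q=Q_\theta$, $V=\partial_\theta Q_\theta$ and $r=c_0/(k\sqrt m)$. Expand
$$\big(\mu e^{t(Q+zV)}\big)_j=\sum_{l\ge0}a_{jl}z^l,$$
so that $I=\sum_ja_{j1}^2/a_{j0}$. By Theorem 3.1 this vector has $\ell_1$ norm at most 9 for $|z|\le r$. Cauchy's estimate gives $\sum_j|a_{jl}|\le9r^{-l}$. The numbers $M_j=\sum_l|a_{jl}|(r/2)^l$ therefore satisfy $M_j\ge a_{j0}$ and $\sum_jM_j\le18$.

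For real $y\in[-1,1]$ the matrix $Q+(ry/2)V$ is a generator. Hence
$$0\le a_{j0}+a_{j1}ry/2+M_jy^2 .$$
If $a_{j0}=0$, this forces $a_{j1}=0$. Otherwise, taking $y=\pm(a_{j0}/M_j)^{1/2}$ gives $a_{j1}^2/a_{j0}\le16M_j/r^2$. Summing over $j$ yields $I\le288k^2m/c_0^2$.

**Part (ii)** follows from Proposition 4.1 and $I_{\rm bin}\ge4p'(\theta)^2$.

**Part (iii).** The quantity $\sqrt I$ is a seminorm in $V$, and $V$ is a sum of at most $k$ row directions. It suffices to prove $\sqrt I\le\sqrt{128}+1$ for one row direction, at a state $o$. The law of the path up to its first visit to $o$ does not depend on row $o$. Conditioning on that path, and using the convexity of Fisher information, we may assume $X_0=o$.

Dots denote derivatives in the direction $V$. Let $u(s)=(e^{sQ})_{oo}$, with $u(s)=0$ for $s<0$. With $\nu$ as in (4), let $\bar\nu(s)=\nu((s,\infty])$. Decomposing at the last visit to $o$ gives, for $j\ne o$,
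$$(e^{tQ})_{oj}=\int_0^tu(s)h_j(t-s)\,ds,\qquad h_j(r)=\sum_{l\ne o}q_{ol}\Pr{}_l(X_r=j,\ T>r).$$
Here $|\dot h_j|\le h_j$ and $\sum_jh_j=\bar\nu$. In particular, for all $t\ge0$,
$$u(t)+\int_0^tu(s)\bar\nu(t-s)\,ds=1. \tag{11}$$

Revealing the time of the last visit can only increase the information. The score of this time together with $X_t$ is $\dot u/u+\dot h_j/h_j$, or $\dot u(t)/u(t)$ when $X_t=o$. Minkowski's inequality gives
$$\sqrt I\le1+\Big\{\frac{\dot u(t)^2}{u(t)}+\int_0^t\frac{\dot u(s)^2}{u(s)}\bar\nu(t-s)\,ds\Big\}^{1/2}. \tag{12}$$

Under detailed balance, the spectral theorem expresses $u$ on $[0,\infty)$ as a mixture of functions $e^{-as}$ with $a\ge0$. So $u$ is positive, nonincreasing and log-convex there. Duhamel's formula gives
$$\dot u(s)=\int_0^su(s-b)g(b)\,db,\qquad g(b)=\int\{u(b-r)-u(b)\}\,\dot\nu(dr).$$

We need two bounds on $g$. The backward equation reads $\int\{u(b-r)-u(b)\}\nu(dr)=u'(b)\le0$. The integrand is nonnegative for $r\le b$ and equals $-u(b)$ for $r>b$. This gives the first bound below, and Fubini's theorem with (11) gives the second:
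$$|g(b)|\le2u(b)\bar\nu(b),\qquad\Big|\int_0^bg\Big|\le\int_0^bu(s)\bar\nu(b-s)\,ds\le1 .$$

Split the integral for $\dot u(s)$ into three parts.

- On $[0,s/4]$, integrate by parts and use the second bound. The absolute contribution is at most $2u(3s/4)$.
- On $[s/4,3s/4]$, log-convexity gives $u(b)u(s-b)\le u(s/4)u(3s/4)$, and (11) gives $(s/4)u(s/4)\bar\nu(s/4)\le1$. By the first bound, the absolute contribution is at most $4u(3s/4)$.
- On $[3s/4,s]$, the first bound and (11) give at most $2u(3s/4)$.

Thus $|\dot u(s)|\le8u(3s/4)$. Log-convexity also gives $u(3s/4)^2\le u(s)u(s/2)$, so $\dot u(s)^2/u(s)\le64u(s/2)$. The expression in braces in (12) is therefore at most
$$64\Big\{u(t/2)+2\int_0^{t/2}u(s)\bar\nu(t-2s)\,ds\Big\}\le128 .$$
The last step uses $\bar\nu(t-2s)\le\bar\nu(t/2-s)$ and (11) at time $t/2$. Finally, $(\sqrt{128}+1)^2<152$. ∎

## Appendix D. Proofs of Theorems 5.1 and 5.2

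**Proof of Theorem 5.1.** Reveal the full state at the beginning and end of every phase. The condition $|\partial_\theta q_{jl}|\le q_{jl}$ implies that the set of positive rates is constant on $\Theta$. Given the past, the initial state and the design of a phase, the law $P(\theta)$ of its final state therefore has constant support. By Theorem 3.2 it satisfies $\sum_j(\partial_\theta\sqrt{P_j})^2\le\bar I/4$. Hence
$$\sum_j\sqrt{P_j(\theta_0)P_j(\theta_1)}\ge1-\bar I\delta^2/8 .$$

The design rules and restarts do not involve $\theta$. Conditioning phase by phase, the Hellinger affinity of the whole experiment is at least $(1-\bar I\delta^2/8)^n\ge7/8$. The total variation distance is then at most $\{1-(7/8)^2\}^{1/2}<1/2$. The two events $\{|\hat\theta-\theta_l|<\delta/2\}$ are disjoint, which proves (i).

For (ii), take $\Theta_0$ closed, project the sample frequency onto $p(\Theta_0)$, and apply $p^{-1}$. The frequency has standard deviation at most $1/(2\sqrt n)$, and $p^{-1}$ is Lipschitz with constant $C/(k\sqrt m)$. ∎

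**Proof of Theorem 5.2.** The constant $K$ may change between occurrences.

(i) The function (1) is entire. Suppose every input has imaginary part at most $\beta=c_0/(16Lm^{3/2})$ in absolute value. Each off-diagonal entry of $t_lQ_l$ then differs from its value at the real part of the input by a relative amount of at most $2\beta$. By Theorem 3.1, each exponential in (1) has norm at most $1+1/L$. Thus $|p|\le e$ on this product of strips.

Rescale the rectangle to $[-1,1]^D$. The strips contain a product of Bernstein ellipses with parameter $e^\gamma$, where $\gamma=1/(KLm^{3/2})\le1$. We use the following standard facts, applied in each coordinate (Trefethen, 2013, Chapters 4, 8 and 15).

- The Chebyshev coefficient of $p$ with multi-index $\mathbf j$ is at most $2^De\cdot e^{-\gamma|\mathbf j|_1}$ in absolute value.
- Interpolation at $r+1$ Chebyshev points per coordinate maps each tensor Chebyshev polynomial to one of no larger coordinate degrees.
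- This interpolation has operator norm at most $K\log^D(r+1)$ in the supremum norm.

We also use Markov's inequality: a polynomial $v$ of degree $r$ satisfies $\sup|v'|\le r^2\sup|v|$ on $[-1,1]$.

Take $r=\lceil2\gamma^{-1}\log N\rceil$, and suppose first that $(r+1)^D\le N$. Run $\lfloor N/(r+1)^D\rfloor$ replicates at each node, and let $\hat p_N$ interpolate the sample frequencies. Without noise, the $C^1$ error is at most
$$K\sum_{|\mathbf j|_\infty>r}|\mathbf j|_\infty^2e^{-\gamma|\mathbf j|_1}\le K\gamma^{-D-2}e^{-\gamma r/2}\le Kr^{D/2+2}N^{-1/2}.$$
By Hoeffding's inequality, the largest error at a node has expectation at most $K\{r^D\log(r+1)/N\}^{1/2}$. Interpolation and differentiation multiply it by at most $Kr^2\log^D(r+1)$. Therefore $\mathbb Ee_N\le Kr^{D/2+3}N^{-1/2}$.

If $(r+1)^D>N$, take $\hat p_N=0$. Cauchy's estimate gives $\|p\|_{C^1}\le KLm^{3/2}\le Kr$, so the same bound holds. This proves (i).

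(ii) Let $\hat M$ be the squared criterion with $\hat p_N$ in place of $p$. Then
$$\nabla(\hat M-M)=2\int_\Omega\big\{(\hat p_N-p)\nabla_\theta\hat p_N+(p-\hat\eta_n)\nabla_\theta(\hat p_N-p)\big\},$$
which has norm at most $Ke_N(Lm^{3/2}+e_N)$. Since $\hat\theta_n$ minimizes $\hat M$ and $\Theta$ is convex,
$$\kappa|\hat\theta_n-\tilde\theta_n|^2\le(M-\hat M)(\hat\theta_n)-(M-\hat M)(\tilde\theta_n)\le Ke_N(Lm^{3/2}+e_N)\,|\hat\theta_n-\tilde\theta_n| .$$
This proves (ii). ∎
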